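# On the number of spikes of minimal measure controls for the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximate control of minimal measure norm for the heat equation in a bounded domain of $\mathbb R^n$, when the control acts in the whole domain up to time $T-\tau$ and $\tau\to0$. The targets vanish on the boundary and are analytic, or satisfy a Gevrey bound of order two. We prove, in every dimension, that the optimal support contains at least $c\tau^{-2n/3}$ points, although $O(\tau^{-n/2})$ spikes suffice at almost the same cost. The exponent is optimal: it is attained with high probability for a small random Gevrey perturbation of the target and a random tolerance. The proof rests on an estimate of the adjoint state, with optimal constant, in terms of the distance to a level set of the target. In dimension one, for analytic targets and noncritical levels, we obtain the exact asymptotic distribution of the spikes.

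*Keywords:* Heat equation; Approximate controllability; Spike controls; Eikonal inequality; Total positivity

## 1. Introduction

This paper concerns the number and the location of the points at which a control of minimal measure norm is active. We consider the equation

$$
\begin{cases} y'-\Delta y=u & \text{in } \Omega\times(0,T),\\ y=0 & \text{on } \partial\Omega\times(0,T),\\ y(0)=0 & \text{in } \Omega,\end{cases}\tag{1}
$$

where $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain of diameter $\ell$. Given $0<T_0<T_1<T$, a target $y_d$ and $0<\varepsilon<\|y_d\|_{L^2(\Omega)}$, the control problem is

$$
(\mathrm P)\qquad \min\ \|u\|_{M(\Omega\times[T_0,T_1])}\quad\text{subject to}\quad \|y_u(T)-y_d\|_{L^2(\Omega)}\le\varepsilon .
$$

Set $\tau=T-T_1$. Casas and Zuazua [1] proved that (P) has a unique solution, of the form $u_\tau\otimes\delta_{T_1}$, and that the support of $u_\tau$ is Lebesgue negligible. Related problems are treated in [2–4]. The finest error estimates of [4] rely on a hypothesis under which the optimal measure is a finite sum of Dirac masses. These results do not say how many spikes there are, or where they lie.

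The delay $\tau$ cannot be zero, since the final state would then be only a measure. However, a smaller delay enlarges the set of controls. We therefore fix $T$, $y_d$ and $\varepsilon$, let $\tau\to0$, and study the number $N_\tau\le\infty$ of points of $\operatorname{supp}u_\tau$. A spike spreads over a distance $\sqrt\tau$, so one might expect $N_\tau$ to be of order $\tau^{-n/2}$. That many spikes do suffice at almost minimal cost (Remark 1). The optimal control uses many more.

We make the following assumption.

**(H)** $y_d\in C_0(\Omega)\cap C^\infty(\Omega)$, and on each compact subset of $\Omega$ we have $|\Delta^jy_d|\le C(j!)^4\ell^{-2j}$ for all $j\ge0$, with $C$ independent of $j$.

It holds if $y_d\in C_0(\Omega)$ is analytic in $\Omega$, or Gevrey of order less than two. In particular, it covers the problem of steering any initial state in $L^2(\Omega)$ approximately to zero.

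Define $\alpha>0$ by $\|\min(|y_d|,\alpha)\|_{L^2(\Omega)}=\varepsilon$, and put

$$
D=\{|y_d|>\alpha\},\qquad d(x)=\operatorname{dist}(x,\mathbb R^n\setminus D).
$$

Our main result (Theorem 3) states that, under (H) and in every dimension,

$$
\liminf_{\tau\to0}\tau^{2n/3}N_\tau\ge c_n\int_D d(x)^{n/3}\,dx ,\tag{2}
$$

with an explicit $c_n>0$. In fact, near $x\in D$ the holes of the support have size at most of order $\tau^{2/3}d(x)^{-1/3}$. The reason is that the adjoint state $\varphi_\tau$ at time $T_1$ is extremely flat in $D$:

$$
\|\varphi_\tau\|_\infty-|\varphi_\tau(x)|\le\exp\Big(-\big[\tfrac12(3\pi d(x))^{2/3}-o(1)\big]\tau^{-1/3}\Big).\tag{3}
$$

Both estimates are optimal in every dimension, in the following sense. After an arbitrarily small random perturbation of the target within the class (H), independent of $\tau$, and for a random tolerance, $N_\tau$ has exact order $\tau^{-2n/3}$ with high probability (Theorem 4). The constant in (3) is attained near any noncritical point of $\partial D$ around which $y_d$ depends on one variable only (Theorem 6).

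If $n=1$, $y_d$ is analytic and $\pm\alpha$ are not critical values, then (2) is an equality (Theorem 7). With $D_i$ the components of $D$,

$$
N_\tau\sim\frac1{8\pi^2}\sum_i\Big(\frac{3\pi|D_i|}2\Big)^{4/3}\tau^{-2/3}.\tag{4}
$$

The closest earlier work is in information theory. Mattingly, Transtrum, Abbott and Machta [5,6] predicted that the optimal input of a Gaussian channel of amplitude $A$ has about $A^{4/3}$ atoms, and generically about $A^{4n/3}$ in dimension $n$. Here $A$ corresponds to $\tau^{-1/2}$. For the scalar channel, the lower bound was proved in [7] and the exact law in [8,9]. Formula (4) is the counterpart of that law for (P). Exponentially weighted estimates appear in [7]. A Gaussian quadrature estimate, and a localized Fourier identity based on the contact conditions for the value and the derivative, appear in [8]. We use tools of the same kinds.

Those papers are one-dimensional. To our knowledge, the law has not been proved for a general region in higher dimension, for the channel or for (P), and our main contribution is the case $n\ge2$. There the support may contain hypersurfaces, and no counting of zeros is available. We show instead that the logarithmic size of the left-hand side of (3) is a viscosity supersolution of an eikonal equation. Theorem 4 uses the degrees-of-freedom argument of [10,11]; see [12,13] for related sparsity bounds for multivariate mixtures.

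The paper is organized as follows. Section 2 recalls the optimality system. Section 3 studies a complementarity problem in $\mathbb R^n$, from which (2) and (3) are deduced in Section 4. The optimality of the exponent is proved in Section 5, and that of the constants in Section 6.

## 2. Preliminary analysis of the problem (P)

Let $S$ be the Dirichlet heat semigroup of $\Omega$ at time $\tau$. It is injective on $M(\Omega)$. We write $\|\cdot\|$ for the $L^2$ norm of a function and for the total variation of a measure. The first assertion below is from [1]. The second is the usual first order condition; see [2,4].

**Theorem 1.** *Problem (P) has a unique solution $u_\tau\otimes\delta_{T_1}$. Setting $g_\tau=y_d-Su_\tau$, $\varphi_\tau=Sg_\tau$ and $\alpha_\tau=\|\varphi_\tau\|_\infty$, we have*

$$
\|g_\tau\|=\varepsilon,\qquad \varphi_\tau=\pm\alpha_\tau\ \text{ on }\operatorname{supp}u_\tau^\pm .\tag{5}
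$$

Let $K_a=\{g\in L^2(\Omega):\|Sg\|_\infty\le a\}$. For $g\in K_{\alpha_\tau}$, (5) gives

$$
(y_d-g_\tau,g-g_\tau)=\langle u_\tau,Sg\rangle-\alpha_\tau\|u_\tau\|\le0 .
$$

Thus $g_\tau$ is the projection of $y_d$ onto $K_{\alpha_\tau}$. We denote by $[y]_a$ the truncation of $y$ at the levels $\pm a$.

**Lemma 1.** *As $\tau\to0$, $\alpha_\tau\to\alpha$ and $\|u_\tau\|\to\|y_d-[y_d]_\alpha\|_{L^1(\Omega)}$.*

**Proof.** Take a sequence along which $\alpha_\tau\to a\in[0,\infty]$ and $g_\tau\rightharpoonup g$. Then $Sg_\tau\rightharpoonup g$, so $|g|\le a$. Since $[y_d]_{\alpha_\tau}\in K_{\alpha_\tau}$,

$$
\|y_d-g\|\le\limsup\|y_d-g_\tau\|\le\|y_d-[y_d]_a\| .
$$

Hence $g=[y_d]_a$ and the convergence is strong. By (5), $a=\alpha$. It remains to pass to the limit in $\alpha_\tau\|u_\tau\|=(y_d-g_\tau,g_\tau)$. $\square$

**Remark 1.** Given $\delta>0$, choose $f\in C_c(\Omega)$ with $\|f-y_d\|<\varepsilon$ and $\|f\|_{L^1}\le\lim\|u_\tau\|+\delta$. Move the mass of $f$ in each cube of a grid of side $h\sqrt\tau$ to its center. This changes $Sf$ by at most $Ch\|f\|_\infty+o(1)$. For small fixed $h$ we get admissible controls with $O(\tau^{-n/2})$ spikes, whose cost exceeds the minimum by at most $\delta+o(1)$.

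## 3. A complementarity problem in the whole space

In this section $L\to\infty$ along a sequence, and

$$
k=L^{1/3},\qquad X=x/L,\qquad \Xi=\xi/k .
$$

The heat semigroup of $\mathbb R^n$ is $e^{t\Delta}$, with kernel $G_t$. The constants $C,c>0$ do not depend on $L$.

**Definition 1.** An *admissible family* consists of functions $F_L$ on $\mathbb R^n$, with a common Lipschitz constant and converging locally uniformly to some $F$, and of Radon measures $\mu=\mu_L\ge0$, such that, with $f(x)=F_L(x/L)$ and $\nu=\mu-f\,dx$,

$$
\psi:=e^\Delta\nu\ge0\ \text{ in }\mathbb R^n,\qquad \psi=0\ \text{ on }\operatorname{supp}\mu .\tag{6}
$$

If $x'\in B(x,1)\cap\operatorname{supp}\mu$, then $c\mu(B(x,1))\le e^\Delta\mu(x')=e^\Delta f(x')\le f(x)+C/L$. Summing over unit balls, we obtain

$$
\mu(B(x,1))+e^\Delta\mu(x)\le C\big(f^+(x)+1/L\big).\tag{7}
$$

In particular $\psi$ is smooth, and $\nabla\psi=0$ on $\operatorname{supp}\mu$.

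Now let $\nu=\nu_L$ be any signed measures with $|\nu|(B(x,1))\le C(1+|X|)$. Put $v_t=e^{t\Delta}\nu$ and $\psi=v_1$, and define

$$
\mathcal T_t(x,\xi)=\int e^{-|y-x|^2/L-i\xi\cdot y}\,v_t(dy),\qquad A_r(x)=\int e^{-|y-x|^2/(2L)}\,|v_r|(dy).
$$

For $r,t\in[0,1]$, the operator $e^{(t-r)\Delta}$ can be applied to the Gaussian in the first integral, even if $t<r$. The result has modulus

$$
\lambda^{-n/2}\exp\Big(-\frac{|y-x|^2/L+(t-r)|\xi|^2}{\lambda}\Big),\qquad\lambda=1+\frac{4(t-r)}L .
$$

Therefore, for $L\ge8$,

$$
|\mathcal T_t(x,\xi)|\le Ce^{(r-t+8/L)|\xi|^2}A_r(x).\tag{8}
$$

This inequality holds for every $\nu$ of polynomial growth.

Fix $s\in\{\frac12,1\}$. Passing to a subsequence, we may assume that $-k^{-2}\log\int_{LB}|v_s|^{1/s}dx$ has a limit in $[0,\infty]$ for every rational open ball $B$. Let $\Phi(X)$ be the supremum of these limits over the balls containing $X$. This *rate function* is lower semicontinuous. For $K$ compact and $O$ open it satisfies

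$$
\limsup k^{-2}\log\int_{LK}|v_s|^{1/s}\le-\min_K\Phi,\qquad \liminf k^{-2}\log\int_{LO}|v_s|^{1/s}\ge-\inf_O\Phi ;\tag{9}
$$

see [14, Section 4.1]. Moreover, if $x_L/L\to X$, then

$$
\limsup k^{-2}\log\big(A_s(x_L)+|\psi(x_L)|\big)\le-s\Phi(X).\tag{10}
$$

For $A_s$ this follows from (9) and Hölder's inequality, since the weight is at most $e^{-\delta^2k^3/2}$ outside $B(x_L,\delta L)$. For $\psi$, use $|\psi(x)|\le\int|\mathcal T_1(x,\xi)|\,d\xi$. Apply (8) with $r=s$ for $|\Xi|\le R$ and with $r=0$ for $|\Xi|>R$, where $R$ is arbitrarily large.

We consider two situations.

**(a)** The measures $\nu$ come from an admissible family, $O=\{F>0\}$ and $s=1$.

**(b)** The measure $\psi\nu$ is nonpositive on $LO$ for an open set $O$, and $s=\frac12$.

**Lemma 2.** *Suppose that a $C^2$ function touches $\Phi$ from below at $X_0\in O$, with gradient $p$. Then $|p|\sqrt{\Phi(X_0)}\ge\pi$ in case (a), and $|p|\sqrt{\Phi(X_0)}\ge\pi/2$ in case (b). In case (a) with $n=1$, this number is an odd multiple of $\pi$.*

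**Proof.** *Step 1. Choice of a weight.* Fix a small ball $B_0\subset O$ centered at $X_0$. For large $M$, the function $\Phi(X_0)+p\cdot(X-X_0)-(M-1)|X-X_0|^2$ lies below $\Phi$ in $B_0$ and below $0$ outside $B_0$. Translate the origin so that $p=-2MX_0$, and set $E=\Phi(X_0)+M|X_0|^2$. Then

$$
\Phi(X)\mathbf 1_{B_0}(X)+M|X|^2\ge E+|X-X_0|^2 .\tag{11}
$$

Let $\beta=M/(Lk)$ and $\chi(x)=e^{-\beta|x|^2}=e^{-k^2M|X|^2}$. By (9) and (11),

$$
\mathcal I:=\int\chi|v_s|^{1/s}dx=e^{-k^2(E+o(1))} .
$$

For each $\delta>0$, the region $|X-X_0|>\delta$ contributes an exponentially small fraction of $\mathcal I$, even after multiplication by a power of $1+|X|$. These facts persist if $M$ is replaced by $M+o(1)$.

*Step 2. Two identities.* Define $\theta\in(0,1)$ by $1-\theta^2=4\theta\beta$, and let $t=\theta/(1+\theta)$. Thus $1-\theta\sim2\beta$, $t<\frac12$ and $t\to\frac12$. Expanding the squares gives

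$$
G_{1-t}(x-y)\chi(y)=\theta^{n/2}e^{-\theta\beta|x|^2}G_t(\theta x-y).
$$

Put $\beta_0=\theta\beta/(1+\theta^2)\sim\beta/2$ and $W=e^{-\beta_0|x|^2}v_t$. Since $\psi=e^{(1-t)\Delta}v_t$, we get

$$
\begin{aligned}
\int\chi\psi\,d\nu&=\theta^{n/2}\int W(\theta x)W(x)\,dx,\\
\int\chi\nabla\psi\,d\nu&=\theta^{n/2}\int W(\theta x)\big(\nabla W+2\beta_0xW\big)(x)\,dx .
\end{aligned}\tag{12}
$$

We claim that

$$
\|W\|^2\ge e^{-k^2(E+o(1))},\qquad \int\chi\psi\,d\nu\le o(\|W\|^2).\tag{13}
$$

In case (a), $\psi$ and $\nabla\psi$ vanish on $\operatorname{supp}\mu$. Hence

$$
\int\chi\psi\,d\nu=-\int\chi\psi f\,dx=-(F(X_0)+o(1))\mathcal I .
$$

By (12) and the Cauchy–Schwarz inequality, $\mathcal I\le C\|W\|^2$, which proves (13). In the same way,

$$
\int\chi\nabla\psi\,d\nu=\int\psi\nabla(\chi f)\,dx=O(\mathcal I/k)=O(\|W\|^2/k).\tag{14}
$$

In case (b), we have $v_{1/2}^2\le e^{(1/2-t)\Delta}(v_t^2)$. This gives $\int e^{-\beta'|x|^2}v_{1/2}^2\,dx\le\|W\|^2$ for some $\beta'\sim\beta$, and the first part of (13) follows from Step 1. The second holds because $\psi\nu\le0$ on $LB_0$, while by (11) the complement contributes $O(e^{-k^2(E+c)})$.

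*Step 3. Concentration of $W$.* Let $Z$ be the sphere $\{|\Xi|^2=\Phi(X_0)\}$ in case (a), and the closed ball that it bounds in case (b). Set

$$
H(X,\Xi)=e^{-k^2M|X|^2/2}\,|\mathcal T_t(LX,k\Xi)| .
$$

Apply (8) with $r=0$ and with $r=s$, and use (10). Along any sequence of points tending to $(X,\Xi)$,

$$
\limsup k^{-2}\log H^2\le-M|X|^2-\max\big\{|\Xi|^2,\ 2s\Phi(X)-(2s-1)|\Xi|^2\big\}.
$$

The maximum is at least $\Phi(X)$. By (11), the right-hand side is less than $-E$ unless $(X,\Xi)\in\{X_0\}\times Z$. The case $r=0$ of (8) also gives

$$
H\le L^C(1+|X|)e^{-k^2(M|X|^2/2+|\Xi|^2/3)} .
$$

By compactness, outside any neighborhood of $\{X_0\}\times Z$ we have, for large $L$,

$$
H\le\exp\big(-k^2[E/2+c(1+|X|^2+|\Xi|^2)]\big).
$$

We recover $v_t(x)$ and $\nabla v_t(x)$ by integrating $\mathcal T_t(x,\xi)$ against $(2\pi)^{-n}e^{i\xi\cdot x}$ and $(2\pi)^{-n}i\xi e^{i\xi\cdot x}$. Also, a Gaussian convolution gives

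$$
\widehat W(\xi)=C_L\int e^{-\beta_1|x|^2}\mathcal T_t(x,\xi)\,dx,\qquad \frac1{\beta_1}=\frac1{\beta_0}-L,
$$

with $0<C_L\le1$ and $\beta_1\sim\beta/2$. Consequently, for each $\delta>0$ there is $c>0$ such that

$$
\begin{aligned}
|W(x)|+|\nabla W(x)|&\le e^{-k^2(E/2+c+c|X|^2)}&&\text{if }|X-X_0|\ge\delta,\\
|\widehat W(\xi)|&\le e^{-k^2(E/2+c+c|\Xi|^2)}&&\text{if }\operatorname{dist}(\Xi,Z)\ge\delta .
\end{aligned}\tag{15}
$$

*Step 4. Passage to the limit.* By (13) and (15), $\|\nabla W\|\le Ck\|W\|$ and $\|\beta_0xW\|\le C\|W\|/k$. Along a subsequence, the probability measures proportional to $|\widehat W(k\Xi)|^2d\Xi$ converge, with bounded second moments, to a probability measure $\rho$ on $Z$.

Since $p=-2MX_0$, we have $|x+p/k-\theta x|\le Ck^{-1}(|X-X_0|+o(1))$. Integrating $\nabla W$ along the segment from $\theta x$ to $x+p/k$, and using (15),

$$
\|W(\theta\,\cdot)-W(\cdot+p/k)\|\le Ck^{-1}\big\|(|X-X_0|+o(1))\nabla W\big\|=o(\|W\|).
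$$

Divide the identities (12) by $\|W\|^2$ and $k\|W\|^2$, respectively. Plancherel's formula, (13) and (14) yield

$$
\int\cos(p\cdot\Xi)\,d\rho\le0\qquad\text{and, in case (a),}\qquad\int\Xi\sin(p\cdot\Xi)\,d\rho=0 .\tag{16}
$$

The first relation implies $|p|\sqrt{\Phi(X_0)}\ge\pi/2$.

In case (a), suppose that $|p|\sqrt{\Phi(X_0)}<\pi$. The second relation gives $\int(p\cdot\Xi)\sin(p\cdot\Xi)\,d\rho=0$, so $p\cdot\Xi=0$ almost everywhere for $\rho$. This contradicts the first relation.

Finally, in case (a) with $n=1$ we have $Z=\{\pm\sqrt{\Phi(X_0)}\}$. Then (16) says that the sine of $p\sqrt{\Phi(X_0)}$ vanishes and its cosine is nonpositive. $\square$

**Theorem 2.** *Let $\vartheta=\pi$ in case (a) and $\vartheta=\pi/2$ in case (b). Then*

$$
\Phi(X)\ge\Big(\frac{3\vartheta}2\operatorname{dist}(X,\mathbb R^n\setminus O)\Big)^{2/3}.
$$

**Proof.** Otherwise there are a closed ball $\bar B(X_1,r)\subset O$ and $\lambda<3\vartheta/2$ with $\Phi(X_1)^{3/2}<\lambda r$. For small $\delta$, the function $\Phi^{3/2}+\lambda\sqrt{|X-X_1|^2+\delta^2}$ attains its minimum over this ball at an interior point $X_0$. If $\Phi(X_0)=0$, the zero function touches $\Phi$ from below at $X_0$. If $\Phi(X_0)>0$, a smooth function with $|p|\sqrt{\Phi(X_0)}\le2\lambda/3<\vartheta$ does so. Both cases contradict Lemma 2. $\square$

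Next we show that the smallness of $\psi$ excludes holes in the support. The test function is of a kind that is classical for positive quadrature formulas. Let $\omega_n^2$ be the first Dirichlet eigenvalue of the unit ball $B_1$, so that $\omega_1=\pi/2$.

**Lemma 3.** *Let $f$ be as in Definition 1, $x_L/L\to X$, $F(X)>0$ and $0<\kappa<\kappa'$. Let $\mu'\ge0$ satisfy $\mu'(B(x,1))\le L^C(1+|x|)$ and, for some $\delta>0$,*

$$
|e^\Delta(\mu'-f)|\le e^{-k^2\kappa'^2}\quad\text{in }B(x_L,\delta L).
$$

*Then $\operatorname{supp}\mu'$ meets $B(x_L,2\omega_n/(k\kappa))$ for large $L$.*

**Proof.** Put $r=2\omega_n/\kappa$. The first eigenvalue of $B(0,\kappa'/2)$ is less than $r^2$. Hence there is a real function $g$ with $\hat g\in C_c^\infty(B(0,\kappa'/2))$ and $\int|z|^2g^2<r^2\int g^2$.

The function $\phi=(r^2-|z|^2)g^2$ has positive integral, and $\hat\phi$ has compact support in $B(0,\kappa')$. By (8) at the times $0$ and $1$, the integral of $\phi(k(y-x_L))e^{-|y-x_L|^2/L}$ against $\mu'-f\,dy$ is $O(e^{-ck^2})$. Its integral against $f\,dy$ is $k^{-n}(F(X)\int\phi+o(1))$. So its integral against $\mu'$ is positive. Since $\phi\le0$ outside $B(0,r)$, the claim follows. $\square$

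## 4. Lower bound for the number of spikes

We now assume (H) and take $L=(2\tau)^{-1/2}$, so that $X$ is the variable in $\Omega$. Fix $0<\eta_0<\alpha/4$. Let $U_i$ be the components of $\{|y_d|>\alpha-3\eta_0\}$ that meet $\{|y_d|\ge\alpha-2\eta_0\}$. There are finitely many of them. Let $s_i$ be the sign of $y_d$ in $U_i$, and let $V_i=U_i\cap\{|y_d|>\alpha-\eta_0\}$. The sets $\bar V_i$ are compact and disjoint.

We solve the backward heat equation approximately by setting

$$
z(t)=\sum_{j=0}^J\frac{(t-\tau)^j}{j!}\Delta^jy_d,\qquad 0\le t\le2\tau,\qquad J=\big\lfloor(\ell^2/\tau)^{1/3}\big\rfloor .
$$

If $y_d$ is analytic, we take instead $J=\lfloor c/\tau\rfloor$ with $c$ small. Define

$$
F^i_L=\max(s_iz(0)-\alpha_\tau,\,-2\eta_0)\ \text{ in }U_i,\qquad F_L^i=-2\eta_0\ \text{ elsewhere},
$$

and $f_i(x)=F^i_L(x/L)$. Finally, let $\Lambda=1.8\,\ell^{2/3}$. Since $d\le\ell/2$, we have $\Lambda>\max(3\pi d/2)^{2/3}$.

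**Lemma 4.** *There are compactly supported measures $\mu_i$ such that each $(F^i_L,\mu_i)$ is an admissible family, whose limit $F^i$ is positive exactly on $D\cap U_i$. Moreover, $\varphi_\tau\to[y_d]_\alpha$ uniformly. For small $\tau$, the measure $\mu_i'(B)=L^ns_iu_\tau(V_i\cap L^{-1}B)$ is nonnegative, and in $LV_i$*

$$
\alpha_\tau-|\varphi_\tau(x/L)|=\psi_i(x)+O(e^{-\Lambda k^2})=e^\Delta(\mu_i'-f_i)(x)+O(e^{-\Lambda k^2}).\tag{17}
$$

*If $y_d$ is analytic, the errors are $O(e^{-cL^2})$.*

**Proof.** We work on compact subsets of $\Omega$. By (H) and interior gradient estimates, the $j$th term of $z(t)$ is bounded in $C^1$ by

$$
C(j+1)^4(\tau/\ell^2)^j(j!)^3\le C(j+1)^4(j!/j^j)^3 .
$$

By dominated convergence, $z(t)\to y_d$ in $C^1$. The sum telescopes under the heat operator, so

$$
|z'-\Delta z|\le\frac{\tau^J}{J!}|\Delta^{J+1}y_d|\le CJ^6e^{-3J}\le C\delta_\tau,\qquad\delta_\tau=\exp(-3.7\,\ell^{2/3}k^2).
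$$

In the analytic case $|\Delta^jy_d|\le C^{j+1}(j!)^2$, and the same computation gives $\delta_\tau=e^{-c/\tau}$.

Thus the $F_L^i$ have a common Lipschitz constant and the required limit. Let $\mu_i$ minimize $\frac12\langle\mu,e^\Delta\mu\rangle-\langle\mu,e^\Delta f_i\rangle$ among the nonnegative measures on the compact set $\{e^\Delta f_i\ge0\}$. The optimality conditions give (6) on this set, and $\psi_i>0$ outside it.

We have $\psi_i(L\,\cdot)\to\max(-F^i,0)$ uniformly. Indeed, for any $\delta>0$, Theorem 2 and (10) give $\psi_i\to0$ where $F^i\ge\delta$. Where $F^i\le\delta$, (7) gives $e^\Delta\mu_i\le C\delta+o(1)$.

Consider two bounded functions that solve the heat equation up to $O(\delta_\tau)$ in a fixed neighborhood of $\bar V_i$ and have the same initial value there. By the maximum principle, after a time at most $2\tau$ they differ in $V_i$ by $O(\delta_\tau+e^{-c/\tau})=O(\delta_\tau)$. We use this on $[\tau,2\tau]$ and on $[0,2\tau]$, and obtain

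$$
s_iSy_d=s_iz(2\tau)+O(\delta_\tau)=\alpha_\tau+e^{2\tau\Delta}F^i_L+O(\delta_\tau)\quad\text{in }V_i .\tag{18}
$$

Let $u^0(B)=L^{-n}\sum_is_i\mu_i(LB)$ and $\varphi^0=S(y_d-Su^0)$. The measure $u^0$ has bounded mass and is supported in $\{|y_d|\ge\alpha-o(1)\}$. For sources in a compact subset of $\Omega$, the Dirichlet and the free heat kernels differ by $O(e^{-c/\tau})$. Hence

$$
s_i\varphi^0=\alpha_\tau-\psi_i(L\,\cdot)+O(\delta_\tau)\ \text{ in }V_i,\qquad\varphi^0=y_d+o(1)\ \text{ outside }\textstyle\bigcup_iV_i .
$$

It follows that $\varphi^0\to[y_d]_\alpha$ uniformly, that $|\varphi^0|\le\alpha_\tau+C\delta_\tau$, and that $\langle u^0,\varphi^0\rangle\ge(\alpha_\tau-C\delta_\tau)\|u^0\|$. With (5), these give

$$
\|S(u_\tau-u^0)\|^2=\langle u_\tau-u^0,\varphi^0-\varphi_\tau\rangle\le C\delta_\tau\big(\|u_\tau\|+\|u^0\|\big).
$$

Therefore $\|\varphi_\tau-\varphi^0\|_\infty\le C\tau^{-n/4}\delta_\tau^{1/2}$. This proves the convergence of $\varphi_\tau$ and the first equality in (17).

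By (5), $u_\tau^\pm$ is then supported in $\{\pm y_d\ge\alpha-o(1)\}$. The second equality in (17) follows from (18), exactly as for $u^0$. $\square$

Define

$$
r_\tau(x)=\frac{4\omega_n\,\tau^{2/3}}{(3\pi d(x))^{1/3}},\qquad c_n=\frac{(3\pi)^{n/3}}{|B_1|\,(4\omega_n)^n}.
$$

**Theorem 3.** *Let $n\ge1$ and assume (H). The support of $u_\tau$ is eventually contained in any neighborhood of $\{|y_d|\ge\alpha\}$, and the following assertions hold.*

(i) *If $x_\tau\to x\in D$, then*

$$
\limsup_{\tau\to0}\tau^{1/3}\log\big(\alpha_\tau-|\varphi_\tau(x_\tau)|\big)\le-\tfrac12(3\pi d(x))^{2/3}.
$$

(ii) *Let $K\subset D$ be compact and $\delta>0$. For small $\tau$, every ball $B(x,(1+\delta)r_\tau(x))$ with $x\in K$ meets $\operatorname{supp}u_\tau$.*

(iii) *For every open set $O\subset\Omega$,*

$$
\liminf_{\tau\to0}\tau^{2n/3}\,\#(O\cap\operatorname{supp}u_\tau)\ge c_n\int_Od^{n/3}\,dx .
$$

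**Proof.** The first claim follows from Lemma 4 and (5). Put $\Phi_*=(3\pi d/2)^{2/3}$, so that

$$
k^2\Phi_*=\tfrac12(3\pi d)^{2/3}\tau^{-1/3},\qquad r_\tau=\frac{2\omega_n}{Lk\sqrt{\Phi_*}} .
$$

By Theorem 2, every subsequential rate function of $\psi_i$ is at least $\Phi_*$ in $D\cap U_i$. So (i) follows from (10) and (17).

By (i) and (17), Lemma 3 applies to $\mu_i'$ at any $X\in D\cap U_i$, with any $\kappa'<\sqrt{\Phi_*(X)}$. This gives (ii), by compactness of $K$.

Let $K\subset O\cap D$ be compact. By (ii) and the continuity of $d$, for small $\tau$ the set $K$ is covered by balls $B(x,(1+2\delta)r_\tau(x))$ centered at points of $O\cap\operatorname{supp}u_\tau$ close to $K$. The integral of $r_\tau^{-n}$ over each ball is at most $(1+3\delta)^n|B_1|$. Hence

$$
\#(O\cap\operatorname{supp}u_\tau)\ge(1+3\delta)^{-n}|B_1|^{-1}\int_Kr_\tau^{-n}\,dx ,
$$

which proves (iii). $\square$

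**Remark 2.** For $n\ge2$ there is no upper bound valid for all targets. If $\Omega$ is a ball and $y_d$ is radial, then $u_\tau$ is radial by uniqueness, and (ii) gives $N_\tau=\infty$ for small $\tau$.

## 5. Optimality of the exponent

Let $(\lambda_j,e_j)$ be the Dirichlet eigenpairs of $\Omega$, with $\|e_j\|=1$. We use the standard bounds $\|e_j\|_\infty\le C\lambda_j^{n/4}$ and $\#\{j:\lambda_j\le\lambda\}\le C\lambda^{n/2}$.

**Theorem 4.** *Let $n\ge1$, let $y^0$ satisfy (H), and fix $\sigma>0$ and $\eta>4\sqrt\ell$. Take*

$$
y_d=y^0+\sum_j\sigma_j\gamma_je_j,\qquad\sigma_j=\sigma e^{-\eta\lambda_j^{1/4}},\qquad\varepsilon=\zeta\|y_d\|,
$$

*where the $\gamma_j$ are standard Gaussian variables, $\zeta$ is uniform in $(0,1)$, and all of them are independent. Then $y_d$ satisfies (H) almost surely. For every $\delta>0$ there is $C$ such that, for each sufficiently small $\tau$,*

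$$
\mathbb P\big(C^{-1}\tau^{-2n/3}\le N_\tau\le C\tau^{-2n/3}\big)\ge1-\delta .
$$

*In particular, $0<\liminf_{\tau\to0}\tau^{2n/3}N_\tau<\infty$ almost surely.*

**Proof.** We have $\lambda^m\le(m!)^4\ell^{-2m}e^{4\sqrt\ell\,\lambda^{1/4}}$, and the series $\sum_j\sigma_j|\gamma_j|\lambda_j^{n/4}e^{4\sqrt\ell\,\lambda_j^{1/4}}$ converges almost surely. So (H) holds, and the lower bound follows from Theorem 3.

For $y\in L^2(\Omega)$ and $a>0$, let $u(y,a)$ be the minimizer of $\frac12\|Su-y\|^2+a\|u\|$. It is characterized by the conditions $g=y-Su\in K_a$ and $\langle u,Sg\rangle=a\|u\|$. As in Section 2, $g$ is the projection of $y$ onto $K_a$. Let $N(y,a)$ be the cardinality of the support of $u(y,a)$. It is lower semicontinuous, hence measurable. Note that $u_\tau=u(y_d,\alpha_\tau)$.

Fix $a$. The map $y\mapsto Su(y,a)=y-g$ is monotone and $1$-Lipschitz. Lipschitz maps between separable Hilbert spaces are Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure [15]. Let $\mathcal A$ be the derivative at $y_d$. It satisfies $0\le(\mathcal Ah,h)\le\|h\|^2$.

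Suppose that $N(y_d,a)\ge m$, and split $u=u(y_d,a)$ into nonzero, mutually singular pieces $u_1,\dots,u_m$. For $|t_i|<1$, the measure $u+\sum t_iu_i$ is optimal for the target $y_d+\sum t_iSu_i$, with the same $g$. Hence $\mathcal A$ is the identity on a space of dimension $m$. Taking the trace of its symmetric part, we get

$$
N(y_d,a)\le\sum_j(\mathcal Ae_j,e_j).
$$

Gaussian integration by parts and the bound $a\|u\|\le\frac12\|y_d\|^2$ give

$$
\mathbb E(\mathcal Ae_j,e_j)=\sigma_j^{-1}\mathbb E[\gamma_j(Su,e_j)]\le Ca^{-1}\lambda_j^{n/4}e^{\eta\lambda_j^{1/4}-\tau\lambda_j}.
$$

We use this for $\lambda_j>(2\eta/\tau)^{4/3}$, and the bound $1$ for the other indices. Thus

$$
\mathbb E\,N(y_d,a)\le C(\tau^{-2n/3}+a^{-1}).\tag{19}
$$

By Lemma 1, we can choose $0<a_0<a_1$ such that $\alpha_\tau\in[a_0,a_1]$ with probability close to one for small $\tau$. The projection of $y$ onto $K_a=aK_1$ is $a$ times the projection of $y/a$ onto $K_1$. So $a\mapsto\|g\|/\|y_d\|$ is $(2/a_0)$-Lipschitz on $[a_0,a_1]$, and its value at $\alpha_\tau$ is $\zeta$. Conditioning on $y_d$, we obtain

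$$
\mathbb P\big(N_\tau>m,\ \alpha_\tau\in[a_0,a_1]\big)\le\frac2{a_0}\int_{a_0}^{a_1}\mathbb P\big(N(y_d,a)>m\big)\,da .
$$

The upper bound follows from (19) and Markov's inequality. The last assertion follows from Fatou's lemma along a sequence $\tau\to0$. $\square$

## 6. Optimality of the constants

We first solve the one-dimensional problem (6) asymptotically. Case (b) of Theorem 2 will then carry the result to any dimension.

For $\mathbf x,\mathbf y\in\mathbb R^m$ set

$$
I(\mathbf x,\mathbf y)=\frac{\det(e^{x_iy_j/2})}{\prod_{i<j}(x_j-x_i)(y_j-y_i)} .
$$

By the Harish-Chandra–Itzykson–Zuber formula [16], $I$ is a positive constant times the average of $\exp(\frac12\operatorname{tr}(\operatorname{diag}(\mathbf x)\,U\operatorname{diag}(\mathbf y)\,U^*))$ over the unitary group. So it extends to a smooth positive function. Put

$$
q=\log I,\qquad\mathcal E(\mathbf x,\mathbf y)=\tfrac12q(\mathbf x,\mathbf x)+\tfrac12q(\mathbf y,\mathbf y)-q(\mathbf x,\mathbf y).
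$$

**Lemma 5.** *For vectors with nondecreasing entries, ordered componentwise, the following assertions hold.*

(i) $0\le\mathcal E(\mathbf x,\mathbf y)\le\frac14|\mathbf x-\mathbf y|^2$.

(ii) *If $\mathbf y\le\mathbf y'$, then $\mathcal E(\mathbf x,\mathbf y)-\mathcal E(\mathbf x,\mathbf y')$ is nondecreasing in $\mathbf x$.*

(iii) $\mathcal E(\mathbf x,\mathbf y)-\mathcal E(\mathbf x,\mathbf y')\le\frac14|\mathbf y-\mathbf y'|^2+\frac12|\mathbf x-\mathbf y'|\,|\mathbf y-\mathbf y'|$.

**Proof.** By continuity we may assume that the entries increase strictly. Let $Z=\det(e^{x_iy_j/2})>0$. If $\mathbf x'$ and $\mathbf y'$ are obtained by slightly increasing $x_i$ and $y_j$, Jacobi's identity expresses

$$
Z(\mathbf x,\mathbf y)Z(\mathbf x',\mathbf y')-Z(\mathbf x',\mathbf y)Z(\mathbf x,\mathbf y')
$$

as the product of two determinants of the same type, of orders $m-1$ and $m+1$. Hence $\partial_{x_i}\partial_{y_j}q\ge0$.

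Translating all the $x_i$ gives $\sum_i\partial_{x_i}q=\frac12\sum_jy_j$. By symmetry, the matrix $(2\partial_{x_i}\partial_{y_j}q)$ is doubly stochastic. Integrating it along segments, we find for all $\mathbf x,\mathbf x',\mathbf y,\mathbf y'$ that

$$
q(\mathbf x',\mathbf y')-q(\mathbf x',\mathbf y)-q(\mathbf x,\mathbf y')+q(\mathbf x,\mathbf y)=\tfrac12(\mathbf x'-\mathbf x)\cdot P(\mathbf y'-\mathbf y),
$$

with $P$ doubly stochastic, and so of norm at most one. This gives (ii), the upper bound in (i), and then (iii). The lower bound in (i) is the Cauchy–Schwarz inequality for Gram determinants, since $e^{xy/2}$ is a positive definite kernel. $\square$

**Theorem 5.** *Consider a uniformly bounded admissible family with $n=1$. Suppose that $F_L$ has exactly two zeros, which converge to $X_-<X_+$, that it is positive between them and negative outside, and that $|F_L|\ge c\min(1,\operatorname{dist}(\cdot,F_L^{-1}(0)))$. Put*

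$$
\Phi_*(X)=\Big(\frac{3\pi}2\operatorname{dist}\big(X,\mathbb R\setminus(X_-,X_+)\big)\Big)^{2/3}.
$$

*Then the rate function in case (a) equals $\Phi_*$ in $(X_-,X_+)$, and $\mu$ consists of $N$ atoms, where*

$$
N\le(1+o(1))\frac{Lk}{2\pi}\int\sqrt{\Phi_*}\,dX .
$$

**Proof.** Let $a<b$ be the zeros of $f$. Outside some interval $[a-C_1,b+C_1]$ we have $\psi\ge-e^\Delta f\ge c/L$. As $\psi$ is analytic, $\mu$ has finitely many atoms $x_1<\dots<x_N$, all in that interval. By Theorem 2, $\Phi\ge\Phi_*$.

*Step 1. The gaps.* Let $h(x)$ be the length of the gap of the support that contains $x$. By (10) and Lemma 3, if $X\in(X_-,X_+)$ and $0<\kappa^2<\Phi(X)$, then for large $L$

$$
h(x)\le\frac{2\pi}{k\kappa}\quad\text{for }x/L\text{ near }X .\tag{20}
$$

We also have $h(x)\le CR^{-1/3}$ whenever $x\in(a,b)$ and $R=\operatorname{dist}(x,\{a,b\})$ exceeds a fixed constant. Otherwise, take a sequence with $R\to\infty$ and $R^{1/3}h(x)\to\infty$. Translate $x$ to the origin and multiply $f$ and $\mu$ by $L/R$. Along a subsequence this is an admissible family with parameter $R$, whose limit is positive at $0$. Theorem 2 and Lemma 3 give a contradiction.

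Within a bounded distance of $a$ and $b$ the gaps are bounded, and $x_1-a$ and $b-x_N$ are bounded too. If $x_j/L\to X$, dominated convergence gives

$$
\sum_{i=2}^j(x_i-x_{i-1})^2=\int_{x_1}^{x_j}h\,dx\le k^2\Big(\int_{X_-}^X\frac{2\pi}{\sqrt{\Phi_*}}+o(1)\Big).\tag{21}
$$

The last integral is bounded. It equals $2\Phi_*(X)$ in the left half of $(X_-,X_+)$.

*Step 2. A quadrature inequality.* Fix $j$ with $a<x_{j-1}$ and $x_{j+2}<b$. Let

$$
\mathbf x=(x_1,x_1,\dots,x_{N-1},x_{N-1},x_N)\in\mathbb R^{2N-1}.
$$

Let $Y$ be the list formed by $a$, $b$ and two copies of each $x_i$ with $i\ne j,j+1$. Let $\mathbf y(y)$ be the nondecreasing arrangement of $(Y,y)$, and define

$$
Q(y)=e^{-y^2/4}\,I(\mathbf x,\mathbf y(y))\prod_{w\in Y}(y-w).
$$

Expanding the confluent determinant shows that $Q$ is a combination of the functions $G_1(\cdot-x_i)$ and $G_1'(\cdot-x_i)$. Since $\psi(x_i)=\psi'(x_i)=0$, we get $\int Q\,d\nu=0$. Moreover, $Qf\le0$, and $Q$ vanishes at all the atoms except $x_j$ and $x_{j+1}$. By (7), $\int|Qf|\,dy\le C|Q(x_*)|$ for some $x_*\in\{x_j,x_{j+1}\}$.

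Let $\mathcal H$ be the Hilbert space with reproducing kernel $e^{-(x-y)^2/4}$. Its squared norm is a constant times $\int|\hat\phi|^2e^{\xi^2}d\xi$. Let $\sigma(y)$ be the supremum of $|\phi(y)|$ over the $\phi$ in its unit ball that vanish on $Y$, with multiplicities. Writing $\sigma^2$ as a quotient of Gram determinants, we find

$$
\sigma(y)^2=e^{-y^2/2}\,\frac{I(\mathbf y(y),\mathbf y(y))}{I(Y,Y)}\prod_{w\in Y}(y-w)^2 .
$$

Thus $|Q(y)|$ is proportional to $\sigma(y)e^{-\mathcal E(\mathbf x,\mathbf y(y))}$, and

$$
\int\sigma(y)e^{-e(y)}|f(y)|\,dy\le C\sigma(x_*),\qquad e(y)=\mathcal E(\mathbf x,\mathbf y(y))-\mathcal E(\mathbf x,\mathbf y(x_*)).\tag{22}
$$

*Step 3. Bounds for $\sigma$.* The function

$$
\phi(x)=\psi(x)\,e^{-(x-y)^2/L}\sin\frac{x-a}{b-a}\,\sin\frac{x-b}{b-a}
$$

vanishes on $Y$. Its Fourier transform is a combination of translates of $\mathcal T_1(y,\cdot)$ by $O(1/L)$. Apply (8) with $r=1$ for $\Xi^2\le\Phi_*(y/L)$, and with $r=0$ otherwise. By (10), $\|\phi\|_{\mathcal H}^2\le e^{-k^2(\Phi_*(y/L)-o(1))}$. So, uniformly for $y\in[a-C_1-2,b]$ at distance at least one from $a$ and $b$,

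$$
\sigma(y)\ge\psi(y)\,e^{k^2(\Phi_*(y/L)/2-o(1))}.\tag{23}
$$

The functions in the unit ball of $\mathcal H$ are bounded by $e^{H^2/2}$ in the strip of half-width $H$ around the real axis. Jensen's inequality in that strip gives

$$
\log\sigma(x_*)\le\frac{H^2}2-2\sum_{i\ne j,j+1}g\Big(\frac{x_*-x_i}H\Big),\qquad g(x)=\log\coth\frac{\pi|x|}4,\qquad\int_{\mathbb R}g=\pi .\tag{24}
$$

*Step 4. A first upper bound for $\Phi$.* Let $y\in[a-C_1-2,a-C_1-1]$. Then $\mathbf y(y)\le\mathbf y(x_*)$. From the index $2j+1$ on, these two vectors coincide and dominate $\mathbf x$. Let $\tilde{\mathbf x}\ge\mathbf x$ be obtained by replacing those entries of $\mathbf x$ with the ones of $\mathbf y(y)$.

The first $2j$ entries of $\mathbf y(y)$ lie between those of $(y,y,x_1,x_1,\dots,x_{j-1},x_{j-1})$ and those of $\mathbf x$. By Lemma 5(ii) and (i),

$$
e(y)\le\mathcal E(\tilde{\mathbf x},\mathbf y(y))\le C+\frac12\sum_{i=2}^j(x_i-x_{i-1})^2 .
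$$

Now (21)–(23) give $\log\sigma(x_*)\ge-Ck^2$ for every $j$ as in Step 2. By (24) with $H=k$, each interval of length $k$ contains at most $Ck^2$ atoms.

If $x_j/L\to X$ in the left half of $(X_-,X_+)$, the same inequalities give

$$
\log\sigma(x_*)\ge-k^2(\Phi_*(X)+o(1)).
$$

On the other hand, let $0<\kappa^2<\Phi(X)$. Then (20) and (24) with $H=k\kappa$ give $\log\sigma(x_*)\le-k^2(\kappa^2/2-o(1))$. Hence $\Phi(X)\le2\Phi_*(X)$.

*Step 5. The equality $\Phi=\Phi_*$.* Put $\Psi=\frac2{3\pi}\Phi^{3/2}$. Near $X_-$ we have $\Psi\le2^{3/2}(X-X_-)$, and $2^{3/2}<2.9$.

Suppose that $\Psi(X_1)>X_1-X_-$ for some $X_1\in(X_-,X_+)$. Choose a smooth function $\phi$ with

$$
\phi(X_-)=0,\qquad\phi'(X_-)=2.9,\qquad1<\phi'<3,\qquad\phi(X_1)<\Psi(X_1).
$$

The minimum of $\Psi-\phi$ over $[X_-,X_1]$ is negative, so it is attained at an interior point $X_0$. There $\Phi$ is touched from below with $|p|\sqrt{\Phi(X_0)}=\pi\phi'(X_0)\in(\pi,3\pi)$. This contradicts Lemma 2. Thus $\Psi\le X-X_-$, and by reflection $\Psi\le X_+-X$.

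*Step 6. The number of atoms.* Let $x_j/L\to X\in(X_-,X_+)$ and $|y/L-X|<\delta$. The counting functions of $\mathbf x$ and $\mathbf y(x_*)$ differ by at most two, so (21) gives $|\mathbf x-\mathbf y(x_*)|^2\le Ck^2$. The quantity $|\mathbf y(y)-\mathbf y(x_*)|^2$ is the sum of the squared spacings of the list $(Y,y,x_*)$ between $y$ and $x_*$. By (20), it is at most $C\delta k^2$. Lemma 5(iii) then gives $e(y)\le C\sqrt\delta\,k^2$.

Insert this and (23) in (22), use the lower bound in (9) with $\Phi=\Phi_*$, and let $\delta\to0$. We obtain

$$
\log\sigma(x_*)\ge-\tfrac12H^2(1+o(1)),\qquad H=k\sqrt{\Phi_*(X)} .
$$

Let $0\le g_0\le g$ be continuous with compact support. Every point near $LX$ is within $C/k$ of some such $x_*$, and there are $O(k^2)$ atoms per interval of length $k$. Therefore (24) yields

$$
\sum_ig_0\Big(\frac{x-x_i}{H(x)}\Big)\le\tfrac12H(x)^2(1+o(1)),\qquad H(x)=k\sqrt{\Phi_*(x/L)},
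$$

uniformly for $x/L$ in compact subsets of $(X_-,X_+)$. Divide by $H(x)$, integrate in $x$, and let $\int g_0\to\pi$. This proves the required bound for the atoms at distance more than $\delta L$ from $a$ and $b$. By Step 4, there are at most $C\delta Lk$ others. $\square$

We now return to (P).

**Theorem 6.** *Let $n\ge1$ and assume (H). Suppose that, near a point $x^0\in\partial D$, the target depends only on $x_1$, and that $\partial_1y_d(x^0)\ne0$. Then there is $r>0$ such that, for every open ball $O$ with $\bar O\subset D\cap B(x^0,r)$,*

$$
\lim_{\tau\to0}\tau^{1/3}\log\sup_O\big(\alpha_\tau-|\varphi_\tau|\big)=-\tfrac12\inf_O(3\pi d)^{2/3}.\tag{25}
$$

Such targets exist in every dimension, because the Gevrey classes of order between one and two contain cutoff functions.

**Proof.** Take $R$ so small that, on $\bar B(x^0,R)\subset V_i$, the target depends only on $x_1$ and $\partial_1y_d\ne0$. On this ball $F^i_L$ also depends only on the first variable. Extend its profile to functions $\tilde F_L$ on $\mathbb R$ that satisfy the hypotheses of Theorem 5, and construct the corresponding measures as in Lemma 4. Their products with Lebesgue measure on $\mathbb R^{n-1}$ form an admissible family $(\tilde F_L,\tilde\mu)$ in $\mathbb R^n$. By Theorem 5, the rate function of $\tilde\psi$ is $(3\pi d/2)^{2/3}$ in $D\cap B(x^0,R/7)$.

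On $LB(x^0,R)$ we have

$$
(\psi_i-\tilde\psi)(\nu_i-\tilde\nu)=-\tilde\psi\,\mu_i-\psi_i\,\tilde\mu\le0 .
$$

So case (b) of Theorem 2 applies to $\nu_i-\tilde\nu$. By (10), in $LB(x^0,R/7)$,

$$
|\psi_i-\tilde\psi|\le\exp\Big(-k^2\Big[\frac12\Big(\frac{3\pi}4\cdot\frac{6R}7\Big)^{2/3}-o(1)\Big]\Big).
$$

The constant in brackets exceeds $(\frac{3\pi}2\cdot\frac R7)^{2/3}$, because $3^{2/3}>2$. Hence $\psi_i$ and $\tilde\psi$ have the same rate function in $D\cap B(x^0,R/7)$. Now (25), with $r=R/7$, follows from (9), (10) and (17). $\square$

**Theorem 7.** *Let $n=1$. Let $y_d\in C_0(\Omega)$ be analytic in $\Omega$, with $y_d'\ne0$ wherever $|y_d|=\alpha$. Then (25) holds for every open interval $O$ with $\bar O\subset D$, formula (4) holds, and*

$$
\tau^{2/3}\sum_{x\in\operatorname{supp}u_\tau}\delta_x\ \overset{*}{\rightharpoonup}\ \frac{(3\pi d(x))^{1/3}}{4\pi}\,dx .
$$

**Proof.** Choose $\eta_0$ so small that $y_d'\ne0$ where $\alpha-3\eta_0\le|y_d|\le\alpha$. Then each $U_i$ contains exactly one component $(X_-,X_+)$ of $D$, and Theorem 5 applies to $(F^i_L,\mu_i)$. Together with (17), this proves (25).

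Fix $i$ and omit it from the notation. Let $N$ be the number of atoms of $\mu$, and let $N'$ be the number of points of $V\cap\operatorname{supp}u_\tau$. We claim that $N'\le N+1$ for small $\tau$. By Theorem 5, the claim bounds $\limsup\tau^{2/3}N_\tau$ by the total mass of the stated limit, which is the constant in (4). Theorem 3(iii) gives the matching lower bound on every open set. So it suffices to prove the claim.

The function $\psi_*(x)=\alpha_\tau-s_i\varphi_\tau(x/L)$ has zeros of order at least two at the $N'$ rescaled spikes, which lie within $o(L)$ of $[a,b]$. By the method of images, $\psi_*$ is entire. Both $\psi_*$ and $\psi$ are bounded by $L^Ce^{(\operatorname{Im}w)^2/2}$ at $w\in\mathbb C$. By Lemma 4 and the two-constants theorem, $\psi_*-\psi=O(e^{-cL^2})$ in $L\mathcal V$, for a fixed complex neighborhood $\mathcal V$ of $[X_-,X_+]$.

By (25), every subinterval of $[a,b]$ of length $\delta L$ contains a point where $\psi_*\ge e^{-Ck^2}$. Jensen's formula on disks of radius $6\delta L$ centered at $O(1/\delta)$ such points gives $N'\le C\delta L^2$ for large $L$. Thus $N'=o(L^2)$.

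Fix a small $\gamma\in(0,\frac18)$. Let $P$ be the polynomial of degree less than $2N'$ that interpolates $(\psi_*-\psi)e^{\gamma w^2}$ and its derivative at the $N'$ points. Hermite's integral formula, on a contour in $L\mathcal V$, gives

$$
|P(w)|\le e^{-cL^2}(C+C|w|/L)^{2N'} .
$$

Since $N'=o(L^2)$, the function $R=Pe^{-\gamma w^2}$ satisfies $|R(w)|\le e^{-cL^2+2\gamma(\operatorname{Im}w)^2}$, with a smaller $c$. Set

$$
f_0(x)=\int G_1(t)R(x+it)\,dt .
$$

Then $f_0$ is real, $e^\Delta f_0=R$, and $f_0=O(e^{-cL^2})$ in $C^1(\mathbb R)$. Hence $f-f_0$ changes sign exactly twice, and the measure $\mu-(f-f_0)\,dx$ has at most $2N+2$ changes of sign.

By Descartes' rule for the Gaussian kernel [17], the convolution of a nonzero measure with $G_1$ has no more real zeros, counted with multiplicity, than the measure has changes of sign. Here the convolution is $\psi+R$, which has at least $2N'$ zeros. Therefore $N'\le N+1$. $\square$

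**Remark 3.** Two questions remain open for $n\ge2$. We have not proved (25) near curved parts of $\partial D$. Also, the perturbation in Theorem 4 has Gevrey order exactly two, and we do not know whether the same upper bound holds for generic analytic targets.
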